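# Product-Rate Conditions for Longitudinal Path-Specific Effects Are Needed Only Between Nuisance Functions That Share a Continuous Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ou, He and Nabi (2026) proved that a one-step estimator of a longitudinal path-specific mean is asymptotically normal when any two nuisance errors from different treatment-assignment blocks have product $o_p(n^{-1/2})$. We show that, for every causal graph, this is needed only for pairs of conditional laws that have a continuous argument in common. A bias-corrected estimator has the same normal limit under this smaller set of conditions, with black-box nuisance estimators and no smoothness assumptions. We also give a graphical list of product conditions that is necessary and sufficient for attaining the efficiency bound of the graphical model. An estimator that does not know the nuisance rates attains this bound. When intermediate variables have finite memory, the number of conditions grows linearly with follow-up instead of quadratically. There are then rates at which both estimators are root-$n$ consistent, while every first-order estimator has worst-case bias of polynomially larger order.

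**Keywords:** Causal mediation analysis; Edge g-formula; Graphical model; Rate robustness; Semiparametric efficiency; Structure-agnostic estimation.

## 1. Introduction

A path-specific effect measures the influence of treatment along a chosen set of causal pathways. In the absence of a recanting witness, the relevant counterfactual means are identified by the edge g-formula (Avin et al., 2005; Shpitser and Tchetgen Tchetgen, 2016). Inference in a longitudinal study involves one conditional law for each treatment and intermediate variable. Some of these laws will be hard to estimate, so it matters how much accuracy is required of each.

Multiply robust estimators for a single treatment were developed by Tchetgen Tchetgen and Shpitser (2012), Miles et al. (2020) and Zhou (2022); see Molina et al. (2017) for general factorized likelihoods. Ou, He and Nabi (2026) cover repeated treatments, grouping the nuisance functions into blocks by treatment assignment. Their Theorem 2 gives asymptotic normality when any two errors from different blocks have product $o_p(n^{-1/2})$. In particular, all functions estimated more slowly than $n^{-1/4}$ must lie in one block.

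Such conditions are usually regarded as the price of black-box estimation. Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) prove that first-order debiasing is rate optimal for many functionals when only nuisance error bounds are known. Faster rates have been obtained from smoothness (Robins et al., 2008; Liu et al., 2017) or from access to the learner's function class (Gu et al., 2026).

The causal graph is another source of information. Its missing edges can lower the efficiency bound (Rotnitzky and Smucler, 2020; Kallus and Uehara, 2020; Bhattacharya et al., 2022; Guo et al., 2023). The closest result for path-specific effects is due to Wei (2026), who obtains efficient estimators from $o_p(n^{-1/4})$ initial fits in nested Markov models with finite state spaces. We ask which product conditions the graph allows us to remove when variables are continuous.

Call two nodes *coupled* if their conditional laws have a continuous argument in common. This paper makes three contributions. *First,* we obtain the conclusion of Theorem 2 of Ou et al. after deleting every condition on an uncoupled pair. *Second,* we attain the efficiency bound of the graphical model under conditions on an explicit set of coupled pairs, without knowledge of the rates. *Third,* we prove that each condition in this set is necessary, and that averages of a function of one observation cannot in general achieve either result.

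The reason for the improvement is that two uncoupled errors enter the bias through a bilinear form with a bounded kernel. That such forms can be estimated at the root-$n$ rate is familiar from higher-order influence functions (Robins et al., 2008). The difficulty is that other terms in the expansion are not estimable, and multiply the ones that are. Our recalibration step uses ideas from balancing (Hirshberg and Wager, 2021), multicalibration (Hébert-Johnson et al., 2018), defensive forecasting (Vovk et al., 2005) and dual averaging (Nesterov, 2009). The lower bounds use random oscillations, as in Robins and Ritov (1997).

Section 2 sets up the problem and Section 3 defines the estimators. Sections 4 and 5 give the upper and lower bounds, Section 6 gives an example, and Section 7 discusses limitations. All proofs are in the Supplementary Materials.

## 2. Target parameter and model

Let $Z=(Z_1,\dots,Z_J)$ list the baseline covariates, treatments, intermediate variables and outcome $Y=Z_J$ in temporal order. The binary treatments are indexed by $\mathbb A$. Let $\mathcal G$ be a directed acyclic graph (DAG) respecting this order, with parents $\mathrm{pa}(j)$ and families $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$. A node counts among its own ancestors and descendants.

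Each node has a reference probability measure $\nu_j$, and $\nu=\otimes_j\nu_j$. A node is either *finite*, with $\nu_j$ uniform on at least two values, or *continuous*, with $\nu_j$ nonatomic on a Euclidean space of any dimension. We observe $n$ independent copies of $Z$ from a law $P$ in the model $\mathcal M(\mathcal G)$ of laws that factorize over $\mathcal G$. The conditional densities, or *kernels*, are $f_j(z_j\mid z_{\mathrm{pa}(j)})$.

The outcome lies in $[0,1]$, and only its regression on its parents is estimated. We let $f_J$ be the Bernoulli kernel with this mean and count $J$ as a finite node. Functions of $y\in\{0,1\}$ are extended affinely to $[0,1]$. Their expectations under $P$ then equal those under the Bernoulli version of $P$, and their norms do not increase.

Fix $\kappa\in(0,1)$. Let $\mathcal F$ be the set of kernel tuples $g$ with $\kappa\le g_j\le1/\kappa$, and assume $f\in\mathcal F$. Write $E_gh=\int h\prod_jg_j\,d\nu$. For real functions, $\|\cdot\|$ is the $L^2(\nu)$ norm.

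An edge-consistent path set assigns to each non-treatment node $j$ a value $a_{kj}\in\{0,1\}$ of each earlier treatment $k$. Let $g_j^a$ be $g_j$ with its treatment arguments set to these values. Under the identification assumptions of Ou et al. (2026, Lemma 1), the path-specific mean is

$$
\psi(P)=\Psi(f),\qquad \Psi(g)=\int y\prod_{j\notin\mathbb A}g_j^a\,d\nu .
$$

Their blocks form a partition $\mathcal B_0=\mathbb A,\mathcal B_1,\dots,\mathcal B_S$. Within each $\mathcal B_s$, $s\ge1$, all assignments are restrictions of one treatment vector. Baseline covariates may be placed in any of these non-treatment blocks.

We use cross-fitting with a fixed number of equal folds. For each fold, a *pilot* $\hat f\in\mathcal F$ is fitted outside that fold and satisfies

$$
\|\hat f_j-f_j\|=o_p(n^{-r_j}),\qquad 0<r_j<1/2,\qquad j=1,\dots,J. \tag{1}
$$

The conditions of Ou et al. are that $r_u+r_v\ge1/2$ for all $u,v$ in different blocks, with no condition on the law of the baseline covariates.

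**Definition 1.** Distinct nodes $u,v$ are *coupled* if $\mathrm{fa}(u)\cap\mathrm{fa}(v)$ contains a continuous node.

A baseline covariate $C$ that is a parent of all other nodes imposes no rate condition here either. If $C$ is finite, it is coupled with no node, and its empirical frequencies serve as the pilot. If $C$ is continuous, take $\nu_1=P_C$ and $\hat f_1=f_1=1$. All pairs are then coupled, the corrections in Sections 3.2 and 3.3 are unnecessary, and the one-step estimators do not involve $P_C$.

## 3. Statistical representations and estimators

### 3.1 Influence functions and their remainders

Let $\mathcal G^a$ be the subgraph on the non-treatment nodes, and let $\mathbb V$ be the set of ancestors of $Y$ in $\mathcal G^a$. For $v\in\mathbb V$, let $k_v$ be the number of its treatment parents and $\mathbb I_v$ the indicator that they take the values assigned to $v$. Define the following functions of $z_{\mathrm{fa}(v)}$:

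$$
p_v^g=\int\prod_{j\ne v}g_j\,d\nu_{-\mathrm{fa}(v)},\qquad
m_v^g=2^{k_v}\mathbb I_v\int y\prod_{j\notin\mathbb A,\ j\ne v}g_j^a\,d\nu_{-\mathrm{fa}(v)},\qquad
\Gamma_v^g=\frac{m_v^g}{p_v^g}.
$$

Thus $p_v^g$ is the marginal density of the parents of $v$, and $\Psi(g)=\int m_v^gg_v\,d\nu$. Put

$$
\Phi_v^g=\Gamma_v^g-\int\Gamma_v^g\,g_v\,d\nu_v,\qquad
D(g)=\Psi(g)+\sum_{v\in\mathbb V}\Phi_v^g,\qquad
\Phi=D(f)-\Psi(f).
$$

Let $D^\circ$ and $\Phi^\circ$ be the same objects for the complete graph. Then $\Phi^\circ$ is the nonparametric efficient influence function of Ou et al. Write $\sigma^2=P\Phi^2$ and $\sigma_\circ^2=P(\Phi^\circ)^2$. The next lemma is a standard calculation.

**Lemma 1.** The efficient influence function in $\mathcal M(\mathcal G)$ is $\Phi$, and $\sigma^2\le\sigma_\circ^2$. For $f,g\in\mathcal F$ and $f^{(v)}=(f_1,\dots,f_{v-1},g_v,\dots,g_J)$,

$$
E_fD(g)-\Psi(f)=\sum_{v\in\mathbb V}\int p_v^f\,\big(\Gamma_v^g-\Gamma_v^{f^{(v)}}\big)(f_v-g_v)\,d\nu . \tag{2}
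$$

We next determine which earlier kernels enter $\Gamma_v$. A node $d<v$ is *discordant* with $v$ if it is a treatment, or if it is a non-treatment node and $a_{kd}\ne a_{kv}$ for a common treatment parent $k$.

Let $H$ be a set of nodes containing the parents of its members, and let $W\subseteq H$. Link two nodes of $H$ if their families share a node outside $W$. Call the resulting connected components the *components of $H$ given $W$*. Define two sets.

- In $\mathcal G$, consider the components of the ancestors of $\mathrm{pa}(v)$ given $\mathrm{pa}(v)$. Let $I_1(v)$ be the union of those containing a node discordant with $v$.
- In $\mathcal G^a$, put $W_v=\mathrm{pa}(v)\setminus\mathbb A$. Let $O(v)$ consist of the non-descendants of $v$ that have a child, other than $v$, on a directed path from $v$ to $Y$. Consider the components of the ancestors of $O(v)\cup W_v$ given $W_v$. Let $I_2(v)$ be the union of those meeting $O(v)\setminus W_v$.

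Here $O(v)$ is the optimal adjustment set of Henckel et al. (2022), with $v$ in the role of treatment. Put $I(v)=\{u\in I_1(v)\cup I_2(v):u<v\}$.

**Lemma 2.** Let $v\in\mathbb V$ and $u<v$.

(a) If $u\notin I(v)$, then $\Gamma_v^g$ does not depend on $g_u$.

(b) If $u\in I(v)$, there are positive kernels at which a change in $g_u$ alone changes $\Gamma_v^g$ by a function that is not constant in $z_v$.

In the complete graph, $I(v)$ is the set of nodes discordant with $v$, all of which lie outside the block of $v$.

### 3.2 A bias-corrected one-step estimator

If the true kernels are $g$, the estimator of Ou et al. has bias

$$
B(g)=E_gD^\circ(\hat f)-\Psi(g).
$$

The key fact is that this bias is nearly determined by finitely many Hilbert-space-valued means. Let $\mathcal E_\circ$ be the set of coupled pairs in different blocks. The symbol $\lesssim$ hides constants depending only on $\mathcal G$, $\kappa$, the finite state spaces and the integer $L$ below.

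**Lemma 3.** For each $L\ge2$, one can construct from $\hat f$ a list $\mathcal T$ of functions of $z$ with values in separable Hilbert spaces. Its length and the supremum norms of its members are $\lesssim1$. Whenever $g,g'\in\mathcal F$ satisfy $\|g_j-\hat f_j\|,\|g'_j-\hat f_j\|\le\epsilon_j$, with $\epsilon=\max_j\epsilon_j\le1$,

$$
|B(g)-B(g')|\lesssim\sum_{\{u,v\}\in\mathcal E_\circ}\epsilon_u\epsilon_v+\epsilon\max_{T\in\mathcal T}\|E_gT-E_{g'}T\|+\epsilon^L . \tag{3}
$$

Take $L\ge1/(2\min_jr_j)$, and let $\mathbb P$ be the empirical measure of the validation fold. Choose $\check f\in\mathcal F$ to minimize, to within $1/n$,

$$
\max_j n^{r_j}\|g_j-\hat f_j\|+\frac{\sqrt n}{\log n}\max_{T\in\mathcal T}\|E_gT-\mathbb PT\| . \tag{4}
$$

Searching over a countable dense subset of $\mathcal F$ makes this choice measurable. The estimator $\hat\psi_1$ is the average over folds of $\mathbb PD^\circ(\hat f)-B(\check f)$.

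### 3.3 A recalibrated one-step estimator

For efficiency in $\mathcal M(\mathcal G)$, we instead modify the pilots. Split the training data into $J+1$ equal parts. Fit $\hat f$ on one part and reserve one for each node.

Let $F(v)$ be the set of nodes in $I(v)$ not coupled with $v$. Process the nodes in reverse order, producing kernels $\tilde f_J,\dots,\tilde f_1$. If $v\notin\mathbb V$ or $F(v)=\varnothing$, set $\tilde f_v=\hat f_v$. Otherwise use the following feature map, where $\bar f=(\hat f_1,\dots,\hat f_v,\tilde f_{v+1},\dots,\tilde f_J)$.

**Lemma 4.** One can construct from $\bar f$ a map $\varphi(z_{\mathrm{fa}(v)})$ into a separable Hilbert space, with $\|\varphi\|^2\le2$, that has the following property. Suppose $g\in\mathcal F$ agrees with $\bar f$ outside $F(v)$, and $\epsilon=\sum_{u\in F(v)}\|g_u-\bar f_u\|$ is below a fixed constant. Then $\Gamma_v^g-\Gamma_v^{\bar f}=\langle h,\varphi\rangle$ for some $h$ with $\|h\|\lesssim\epsilon$.

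Let $(X_t,V_t)$, $t=1,\dots,N$, be the reserved observations of $(Z_{\mathrm{pa}(v)},Z_v)$. Let $\Pi$ be the $L^2(\nu_v)$ projection onto the densities with values in $[\kappa,1/\kappa]$. For a step size $\eta$, start from $h_0=0$ and compute

$$
\begin{aligned}
g_t(\cdot\mid x)&=\Pi\big\{\hat f_v(\cdot\mid x)+\langle h_{t-1},\varphi(x,\cdot)\rangle\big\},\\
h_t&=h_{t-1}+\eta\Big\{\varphi(X_t,V_t)-\int\varphi(X_t,z)\,g_t(z\mid X_t)\,d\nu_v(z)\Big\}.
\end{aligned} \tag{5}
$$

Run (5) for each $\eta\in\{2^{-i}:0\le i\le\lceil\log_2N\rceil\}$. Select the smallest $\eta$ with $\|h_N\|\le\eta\sqrt N\log N$, or $\eta=1$ if there is none. Set $\tilde f_v=N^{-1}\sum_tg_t$.

The estimator $\hat\psi_2$ is the average over folds of $\mathbb PD(\tilde f)$. It does not use the exponents $r_j$.

## 4. Inference and asymptotic properties

Both theorems hold along any sequence of laws $P=P_n\in\mathcal M(\mathcal G)$ with kernels in $\mathcal F$. Let $\mathbb P_n$ be the empirical measure of the full sample.

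**Theorem 1.** Suppose (1) holds, and $r_u+r_v\ge1/2$ for every **coupled** pair $u,v$ in different blocks. Then

$$
\hat\psi_1-\psi(P)=\mathbb P_n\Phi^\circ+o_p(n^{-1/2}).
$$

This is the expansion behind Theorem 2 of Ou et al., with all conditions on uncoupled pairs removed. The next result attains the smaller variance $\sigma^2$.

**Theorem 2.** Suppose (1) holds, and

$$
r_u+r_v\ge1/2\quad\text{whenever } v\in\mathbb V,\ u\in I(v),\text{ and }u,v\text{ are coupled}. \tag{6}
$$

Then

$$
\hat\psi_2-\psi(P)=\mathbb P_n\Phi+o_p(n^{-1/2}).
$$

The influence functions are uniformly bounded. Hence, if their variances stay away from zero, $\sqrt n\{\hat\psi_1-\psi(P)\}/\sigma_\circ$ and $\sqrt n\{\hat\psi_2-\psi(P)\}/\sigma$ converge to $N(0,1)$. The sample variances of the cross-fitted values of $D^\circ(\hat f)$ and $D(\tilde f)$ are consistent, so Wald intervals are valid.

The two sets of conditions are not nested. In a sparse graph, (6) can involve coupled pairs within a block. For the complete graph, (6) is implied by the conditions of Ou et al., and $\sigma=\sigma_\circ$.

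## 5. Necessity of the rate conditions

For a law $P_0$ with kernels $f^0$ and binary outcome, let $\mathcal N_n$ contain the laws in $\mathcal M(\mathcal G)$ with binary outcome and

$$
\|f_j-f_j^0\|_\infty\le n^{-r_j}/\log n,\qquad j=1,\dots,J .
$$

The fixed pilot $\hat f=f^0$ satisfies (1) throughout $\mathcal N_n$. Estimators below may depend on $P_0$, and so on this pilot.

Call $u<v$ a *conflicting pair* if $v\in\mathbb V$ and either $u$ is a treatment parent of $v$, or $u\in\mathbb V$ is discordant with $v$. Conflicting nodes lie in different blocks.

**Theorem 3.** In each part, $P_0$ can be chosen with kernels bounded away from zero and infinity.

(a) If $u,v$ conflict, there are $P_0$ and $c>0$ with the following property. For $b_n=c\,n^{-r_u-r_v}/\log^2n$ and all large $n$, every $P_0$-integrable function $D$ of one observation satisfies

$$
\sup_{P\in\mathcal N_n}|PD-\psi(P)|\ge b_n .
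$$

(b) If these nodes are also coupled, then for all large $n$ every estimator $T_n$ satisfies

$$
\sup_{P\in\mathcal N_n}P\{|T_n-\psi(P)|\ge b_n\}\ge1/3 .
$$

(c) If (6) fails, there are $P_0$ and $\tau>\sigma(P_0)$ such that, for every estimator sequence and every $t>0$,

$$
\liminf_n\sup_{P\in\mathcal N_n}P\{\sqrt n\,|T_n-\psi(P)|>t\}\ge\Pr\{|N(0,\tau^2)|>t\}.
$$

Part (a) applies to any average of a fitted estimating function, whether or not it uses the graph. For such estimators every conflicting pair requires a product condition. Theorem 1 and part (b) show that a conflicting pair requires one for general estimators exactly when it is coupled.

Since $\sigma(P_n)\to\sigma(P_0)$ whenever $P_n\in\mathcal N_n$, Theorem 2 and part (c) give a characterization.

**Corollary 1.** Condition (6) is necessary and sufficient for the existence, for every $\kappa$, of an estimator that is asymptotically normal with the efficient variance $\sigma^2$ along all sequences of laws and pilots satisfying (1), with $\sigma$ bounded away from zero.

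## 6. An example with finite memory

Suppose the baseline covariates are finite and each treatment is followed by at least one continuous intermediate variable. Let each later node have as parents the baseline covariates, all earlier treatments, and the $d$ most recent intermediate variables. Dependence on treatment history is unrestricted.

Two nodes can be coupled only if fewer than $d$ intermediate variables lie between them. Theorems 1 and 2 therefore each impose $O(dJ)$ conditions, whereas Ou et al. impose order $J^2$ when there are boundedly many variables per visit.

For example, take $d=2$ and the ordering $A_1,M_1,L_1,\dots,A_K,M_K,L_K,Y$, with $K\ge2$. As in the simulations of Ou et al., assign treatment 1 to the $L_k$ and treatment 0 to the $M_k$ and $Y$. Fix $r\in(0,1/4)$. Give exponent $r$ to every third intermediate variable, namely $M_1,L_2,M_4,L_5,\dots$, and exponent $1/2-r$ to all other nodes.

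No two of the slow nodes are coupled, so both estimators are asymptotically normal and $\hat\psi_2$ is efficient. However, $M_1$ and $L_2$ conflict. By Theorem 3(a), every first-order estimator has worst-case bias at least of order $n^{-2r}/\log^2n$. The exponent $2r$ can be arbitrarily small.

## 7. Discussion

Whether two nuisance errors must compensate for each other depends on the continuous arguments they share. When a continuous baseline covariate enters every kernel, all pairs are coupled. Theorem 1 then reduces to the earlier result, and Theorem 3(b) shows that its conditions on conflicting pairs cannot be removed. Corollary 1 still determines when the graphical efficiency bound is attainable.

We assume a correct graph, a bounded outcome, densities bounded above and below, and pilots accurate at all treatment histories. These regularity conditions are more restrictive than the multiplier bounds of Ou et al. We do not treat their regression-based parameterization, and we do not claim that the conditions of Theorem 1 are necessary for non-conflicting pairs. The criterion (4) is nonconvex and uses the exponents. The recursion (5) has neither drawback, but its finite-sample performance has not been studied.

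# Supplementary Materials

## S1. Notation and preliminary facts

All marginal densities of tuples in $\mathcal F$ lie between $\kappa^J$ and $\kappa^{-J}$. Fixing finite coordinates increases an $L^2(\nu)$ norm by at most a constant factor. Telescoping products and applying Jensen's inequality gives

$$
\|\Gamma_v^g-\Gamma_v^{g'}\|+\|D(g)-D(g')\|+\|D^\circ(g)-D^\circ(g')\|\lesssim\sum_j\|g_j-g_j'\| . \tag{S1}
$$

For the counterexamples, divide each state space into two sets of positive measure, and call the corresponding indicator the node's *bit*. For treatments and the outcome, the bit is the value itself. A *bit kernel* depends on all its arguments only through their bits. Every positive binary Bayesian network on $\mathcal G$ lifts to bit kernels, with the same $\Psi$ and $\Gamma_v$.

We use three published results.

1. Two sets of nodes are d-separated by $W$ if and only if $W$ separates them in the moral graph of the ancestors of the three sets (Lauritzen et al., 1990).
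2. Every DAG has a positive binary distribution whose conditional independences are exactly its d-separations (Meek, 1995).
3. Suppose a one-parameter model is differentiable in quadratic mean at zero, with information $i>0$, and the target $\bar\psi(\theta)$ has derivative $\dot\psi$ there. For every estimator sequence, $\sup_H\liminf_n\max_{h\in H}$ of the probability that the error exceeds $t/\sqrt n$ under $\theta=h/\sqrt n$ is at least $\Pr\{|N(0,\dot\psi^2/i)|>t\}$. Here $H$ ranges over finite sets (van der Vaart, 1998, Theorem 8.11).

## S2. Proofs

### S2.1 Representation results

**Proof of Lemma 1.** The functional $\Psi$ does not depend on $g_v$ for $v\notin\mathbb V$. For $v\in\mathbb V$, the function $m_v^g$ does not involve $g_v$, and $p_v^{f^{(v)}}=p_v^f$. Replacing one kernel at a time gives

$$
\Psi(f)-\Psi(g)=\sum_{v\in\mathbb V}\int p_v^f\,\Gamma_v^{f^{(v)}}(f_v-g_v)\,d\nu .
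$$

Also $E_f\Phi_v^g=\int p_v^f\Gamma_v^g(f_v-g_v)\,d\nu$. Subtraction gives (2).

Along a conditional score $s_v$ for $v\in\mathbb V$, the derivative of $\psi$ is $P(\Gamma_v^fs_v)=P(\Phi_v^fs_v)$. For other nodes it is zero. Scores for different nodes are orthogonal, and each $\Phi_v^f$ is a score for $v$. Thus $\Phi$ is a gradient lying in the tangent space. Since $\Phi^\circ$ is another gradient, $\sigma^2\le\sigma_\circ^2$. ∎

**Proof of Lemma 2(a).** Let $Q$ have density $\prod_{j\notin\mathbb A}g_j^a$, and let $q_v$ be its marginal density on $W_v$. On $\{\mathbb I_v=1\}$,

$$
\Gamma_v=2^{k_v}w_vb_v,\qquad w_v=q_v/p_v,\qquad b_v=E_Q(Y\mid Z_v,Z_{W_v}).
$$

Let $H$ be the set of ancestors of $\mathrm{pa}(v)$ in $\mathcal G$. Then $p_v$ and $q_v$ are the integrals of $\prod_{j\in H}g_j$ and $\prod_{j\in H\setminus\mathbb A}g_j^a$ over $H\setminus\mathrm{pa}(v)$. Both factor over the components of $H$ given $\mathrm{pa}(v)$.

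Consider a component with no discordant node. It contains no treatment. Every treatment parent of one of its members must lie in $\mathrm{pa}(v)$, since otherwise it would belong to the component. Its assigned value therefore agrees with that for $v$. The component contributes equal factors to $p_v$ and $q_v$. Hence $w_v$ depends only on kernels in $I_1(v)$.

In $\mathcal G^a$, the conditional mean of $Y$ given $v$ and its non-descendants is a function $\beta(Z_v,Z_{O(v)})$, determined by kernels later than $v$. By the local Markov property,

$$
b_v(z,x)=E_Q\{\beta(z,Z_{O(v)})\mid Z_{W_v}=x\}.
$$

In the conditional law of $Z_{O(v)}$ given $Z_{W_v}$, all components not meeting $O(v)\setminus W_v$ cancel. So among earlier kernels, $b_v$ depends only on those in $I_2(v)$. ∎

**Proof of Lemma 2(b).** We construct binary kernels, which lift to bit kernels.

*Case 1: $u\in I_1(v)$.* Choose a discordant node $d$ in the component of $u$. Attach a new binary root $u^*\to u$, which selects one of two versions of $g_u$. If $d\ne u$, attach $d^*\to d$ as well.

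If $d=u$, then $u^*$ is d-connected with $\mathrm{pa}(v)$. If $d\ne u$, the links of the component and Fact 1 show that $u^*,d^*$ are d-connected given $\mathrm{pa}(v)$. By Fact 2, there are positive kernels and a value of $Z_{\mathrm{pa}(v)}$ with the following property. If $d=u$, the two values of $p_v$ differ. If $d\ne u$, the $2\times2$ matrix $p_v(i,l)$ indexed by $(u^*,d^*)$ is nonsingular. After relabelling treatment values, we may assume $\mathbb I_v=1$ at this value.

We can arrange that $q_v$ is the same under both versions of $g_d$. This is automatic if $d$ is a treatment. Otherwise $a_{kd}\ne a_{kv}$ for a common treatment parent $k$. Then $p_v$ uses $g_d$ only on $\{z_k=a_{kv}\}$, and $q_v$ uses it only on $\{z_k=a_{kd}\}$. Make the versions agree on the latter set.

If $d=u$, it follows that $w_v$ changes with $g_u$. If $d\ne u$ and $w_v$ did not change with $g_u$, then $p_v(i,l)=q_v(i)/w_v(l)$ would have rank one. So $w_v$ changes in either case.

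Finally, let each node after $v$ on a directed path to $Y$ in $\mathcal G^a$ copy its predecessor. This leaves $w_v$ unchanged and makes $b_v=z_v$. Thus $\Gamma_v(1,\cdot)-\Gamma_v(0,\cdot)$ changes with $g_u$.

*Case 2: $u\in I_2(v)\setminus I_1(v)$.* Now $w_v$ does not depend on $g_u$. By Fact 1, $u^*$ is d-connected in $\mathcal G^a$, given $W_v$, with some $o\in O(v)\setminus W_v$. By Fact 2, we can make $Q(Z_o=1\mid Z_{W_v})$ change with $g_u$. This involves only non-descendants of $v$.

Choose a directed path from $v$ to $Y$ through a child of $o$ other than $v$. Let this child equal $Z_o$ times its predecessor on the path, and let the other nodes after $v$ copy their predecessors. Then $b_v(1,x)-b_v(0,x)=Q(Z_o=1\mid Z_{W_v}=x)$, which changes with $g_u$.

In both cases, continuity allows the deterministic kernels to be replaced by nearby positive ones. ∎

### S2.2 The bias-corrected estimator

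**Proof of Lemma 3.** Write $z=(x,d)$, separating continuous and finite coordinates. Put

$$
Q_s^g=\prod_{j\in\mathcal B_s}g_j,\qquad \Delta_s^g=Q_s^g-Q_s^{\hat f},\qquad \mathcal R=\sum_{\{u,v\}\in\mathcal E_\circ}\epsilon_u\epsilon_v .
$$

A *cross term* and a *block functional* are, respectively, maps of the form

$$
\Xi(g)=\int k(x)\prod_{s\in\mathcal S}\Delta_s^g(x,d_s)\,d\nu(x),\qquad
\Lambda(g)=\int k(z)Q_s^g(z)\,d\nu(z).
$$

Here $\mathcal S$ is a set of at least two blocks and the $d_s$ are fixed. The coefficient $k$ is a bounded function, determined by $\hat f$, with values in a separable Hilbert space $\mathcal H$. Each construction below increases the number of terms and the bounds on their coefficients by at most a constant factor.

*Step 1: $B$ is a sum of cross terms.* Substitute $Q_s^g=Q_s^{\hat f}+\Delta_s^g$ in $E_gD^\circ(\hat f)$ and in $\Psi(g)$. In $\Psi$, each block is evaluated at its own treatment vector. Expand, and sum over the finite coordinates.

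By (2) and Lemma 2(a) for the complete graph, $B(g)=0$ whenever $g$ differs from $\hat f$ in at most one block. Hence the terms with fewer than two factors $\Delta_s^g$ cancel.

*Step 2: a block functional is an expectation, up to cross terms.* Given $\Lambda$, define

$$
\mu_v=\int k\prod_{j>v,\ j\in\mathcal B_s}\hat f_j\,d\nu_{>v},\qquad
T_\Lambda=\Lambda(\hat f)+\sum_{v\in\mathcal B_s}\frac{\mu_v-\int\mu_v\hat f_v\,d\nu_v}{\prod_{j<v,\ j\notin\mathcal B_s}\hat f_j}.
$$

If $g=\hat f$ on $\mathcal B_s$, each summand has mean zero, so $E_gT_\Lambda=\Lambda(g)$. If $g=\hat f$ outside $\mathcal B_s$, the summand for $v$ has mean

$$
\int\mu_v\,(g_v-\hat f_v)\prod_{j<v,\ j\in\mathcal B_s}g_j\,d\nu .
$$

These means telescope to $\Lambda(g)-\Lambda(\hat f)$, so again $E_gT_\Lambda=\Lambda(g)$. As in Step 1, $E_gT_\Lambda-\Lambda(g)$ is a sum of cross terms.

*Step 3: decoupling.* We show that each cross term $\Xi$ determines finitely many block functionals $\Lambda'$, independent of $g$ and $g'$, such that

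$$
\|\Xi(g)-\Xi(g')\|\lesssim\mathcal R+\epsilon\sum_{\Lambda'}\|\Lambda'(g)-\Lambda'(g')\| . \tag{S2}
$$

Telescope the difference over $s\in\mathcal S$, and expand the remaining factors $\Delta$ in the errors of individual kernels. This gives a sum of terms

$$
\int\bar k(x)\,\delta_R(x)\,(Q_s^g-Q_s^{g'})(x,d_s)\,d\nu(x). \tag{S3}
$$

Here $R$ is a nonempty set of nodes outside $\mathcal B_s$, and $\bar k$ is $k$ times a product of pilots. The function $\delta_R$ is a product over $u\in R$ of either $g_u-\hat f_u$ or $g_u'-\hat f_u$, with finite coordinates fixed. In particular, $\|\delta_R\|\lesssim\epsilon_u$ for every $u\in R$. We suppress $d_s$ from now on.

Let $V$ be the set of continuous nodes in the families of members of $R$, so that $\delta_R$ depends only on $x_V$. Let $N$ be the set of nodes of $\mathcal B_s$ whose family meets $V$. Each $j\in N$ is coupled with some $u\in R$. Therefore

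$$
\|\delta_R\|\sum_{j\in N}\epsilon_j\lesssim\mathcal R . \tag{S4}
$$

Put $\rho=\prod_{j\in N}\hat f_j$ and $e=\sum_{j\in N}|g_j-\hat f_j|$. The kernels in $\mathcal B_s\setminus N$ do not depend on $x_V$. Thus, for any two values $t,t'$ of $x_V$,

$$
\Big|Q_s^g(t,x_{-V})-\frac{\rho(t,x_{-V})}{\rho(t',x_{-V})}\,Q_s^g(t',x_{-V})\Big|\lesssim e(t,x_{-V})+e(t',x_{-V}).
$$

Multiply by $\bar k(t,x_{-V})\delta_R(t)$ and integrate over $t,t',x_{-V}$. By Cauchy–Schwarz and (S4),

$$
\int\bar k\,\delta_R\,Q_s^g\,d\nu=\int\delta_R(t)\,\Lambda'(g)(t)\,d\nu_V(t)+O(\mathcal R),
$$

where

$$
\Lambda'(g)=\int k'(x)Q_s^g(x)\,d\nu(x),\qquad
k'(x)=\Big[t\mapsto\frac{\bar k(t,x_{-V})\rho(t,x_{-V})}{\rho(x)}\Big]\in L^2(\nu_V;\mathcal H).
$$

After multiplying $k'$ by $1\{d=d_s\}/\nu(d_s)$, this is a block functional with bounded coefficient. The same approximation holds for $Q_s^{g'}$, with the same $\delta_R$. Hence (S3) has norm $\lesssim\mathcal R+\epsilon\|\Lambda'(g)-\Lambda'(g')\|$, which proves (S2).

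*Step 4: iteration.* Let level 1 consist of the block functionals obtained by applying Step 3 to the cross terms of $B$. Given level $l$, apply Step 2 to its members, and Step 3 to the resulting cross terms, to obtain level $l+1$. Let $\mathcal T$ contain the functions $T_\Lambda$ from levels $1,\dots,L-1$.

Let $\omega_l$ be the maximum of $\|\Lambda(g)-\Lambda(g')\|$ over level $l$, and put $\beta=\max_{T\in\mathcal T}\|E_gT-E_{g'}T\|$. We have shown that

$$
|B(g)-B(g')|\lesssim\mathcal R+\epsilon\,\omega_1,\qquad
\omega_l\lesssim\beta+\mathcal R+\epsilon\,\omega_{l+1}\quad(l<L).
$$

Since $\omega_L\lesssim1$, substitution gives (3). ∎

**Proof of Theorem 1.** Condition on the training data. Each $T\in\mathcal T$ is bounded and Hilbert-space-valued, so $E\|(\mathbb P-P)T\|^2\lesssim1/n$. By (1), criterion (4) is $o_p(1)$ at $f$, and hence at $\check f$. Therefore

$$
\|\check f_j-\hat f_j\|=o_p(n^{-r_j}),\qquad
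\max_{T\in\mathcal T}\|E_{\check f}T-E_fT\|=o_p(n^{-1/2}\log n).
$$

Lemma 3 is deterministic, so it applies although $\check f$ depends on the validation fold. All three terms in (3) are $o_p(n^{-1/2})$. The error on this fold is

$$
(\mathbb P-P)D^\circ(f)+(\mathbb P-P)\{D^\circ(\hat f)-D^\circ(f)\}+B(f)-B(\check f).
$$

The middle term is $o_p(n^{-1/2})$ by (S1) and the conditional Chebyshev inequality. Averaging over folds completes the proof. ∎

### S2.3 The recalibrated estimator

**Proof of Lemma 4.** Write $x=z_{\mathrm{fa}(v)}$, let $d(x)$ be its finite coordinates, and put $z'=z_{-\mathrm{fa}(v)}$. No node of $F(v)$ is coupled with $v$. Hence

$$
G^g=\prod_{u\in F(v)}g_u,\qquad G^{a,g}=\prod_{u\in F(v)\setminus\mathbb A}g_u^a
$$

are functions of $(d,z')$ only. They belong to the space $\mathcal L$ of square-integrable functions of $(d,z')$, under counting measure times $\nu$. Collecting the remaining factors gives

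$$
p_v^g(x)=\int\pi(x,z')\,G^g(d(x),z')\,d\nu(z'),\qquad
m_v^g(x)=\int\pi^a(x,z')\,G^{a,g}(d(x),z')\,d\nu(z'),
$$

where $\pi,\pi^a$ are bounded and determined by $\bar f$.

Define $e(x)\in\mathcal L$ by $e(x)(d,z')=1\{d=d(x)\}\pi(x,z')/p_v^{\bar f}(x)$, and define $e^a(x)$ in the same way from $\pi^a$. Put

$$
\chi(x)=\big(\Gamma_v^{\bar f}(x),e(x),e^a(x)\big)\in\mathbb R\oplus\mathcal L\oplus\mathcal L .
$$

Choose a constant $M$, depending only on $\kappa$ and $J$, with $2\|\chi(x)\|^2\le M^2$. The feature map is

$$
\varphi(x)=\bigoplus_{l\ge0}\{\chi(x)/M\}^{\otimes l}.
$$

It satisfies $\langle\varphi(x),\varphi(x')\rangle=\{1-\langle\chi(x),\chi(x')\rangle/M^2\}^{-1}$ and $\|\varphi\|^2\le2$.

Let $\Delta=G^{\bar f}-G^g$ and $\Delta^a=G^{a,\bar f}-G^{a,g}$. Both have norm $\lesssim\epsilon$. For $M\|\Delta\|\le1/2$,

$$
\Gamma_v^g-\Gamma_v^{\bar f}
=\frac{\Gamma_v^{\bar f}-\langle e^a,\Delta^a\rangle}{1-\langle e,\Delta\rangle}-\Gamma_v^{\bar f}
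=\big\{\Gamma_v^{\bar f}\langle e,\Delta\rangle-\langle e^a,\Delta^a\rangle\big\}\sum_{l\ge0}\langle e,\Delta\rangle^l .
$$

Each term is a product of linear functionals of $\chi$, and

$$
\prod_{i=1}^l\langle c_i,\chi\rangle=\langle M^lc_1\otimes\cdots\otimes c_l,\ \varphi\rangle .
$$

The corresponding series of coefficients converges geometrically, with total norm $\lesssim\|\Delta\|+\|\Delta^a\|$. ∎

The next lemma shows that (5) preserves the pilot's rate while making it nearly root-$n$ accurate against all the features. Define

$$
\|\delta\|_v^2=\int p_v^f\,\delta^2\,d\nu,\qquad \mathsf T\delta=\int p_v^f\,\varphi\,\delta\,d\nu ,
$$

and let $\langle\cdot,\cdot\rangle_v$ be the inner product of the first norm, which is equivalent to $\|\cdot\|$.

**Lemma S1.** Condition on $\hat f_v$ and $\varphi$, and suppose $\epsilon=\|\hat f_v-f_v\|_v\le1$. There is an event $\Omega$ of probability $1-O(1/\log N)$ such that

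$$
E\{\|\tilde f_v-f_v\|_v^2\,1_\Omega\}\lesssim\epsilon^2+N^{-1},\qquad
\|\mathsf T(f_v-\tilde f_v)\|\le\frac{2\log N}{\sqrt N}\ \text{ on }\Omega .
$$

*Proof.* Fix $\eta$ and write $h_t=h_{t-1}+\eta\zeta_t$. Then $\|\zeta_t\|^2\le8$, and the conditional mean of $\zeta_t$ given the past is $\mathsf T(f_v-g_t)$. The martingale differences $\omega_t=\zeta_t-\mathsf T(f_v-g_t)$ have conditional second moments at most 8.

The true density belongs to the convex set onto which $\Pi$ projects. The variational inequality for that projection gives

$$
2\langle h_{t-1},\mathsf T(f_v-g_t)\rangle\le2\langle g_t-\hat f_v,\ f_v-g_t\rangle_v\le\epsilon^2-\|f_v-g_t\|_v^2 .
$$

Expanding $\|h_t\|^2$ and summing, we obtain

$$
\|h_t\|^2+\eta\sum_{s\le t}\|f_v-g_s\|_v^2\le t\eta(\epsilon^2+8\eta)+2\eta\sum_{s\le t}\langle h_{s-1},\omega_s\rangle . \tag{S5}
$$

In particular, $E\|h_t\|^2\le N\eta(\epsilon^2+8\eta)$.

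Put $\bar g^\eta=N^{-1}\sum_tg_t$ and $M^\eta=N^{-1}\sum_t\langle h_{t-1},\omega_t\rangle$. By (S5), convexity and martingale orthogonality,

$$
\|f_v-\bar g^\eta\|_v^2\le\epsilon^2+8\eta+2|M^\eta|,\qquad E(M^\eta)^2\le8\eta(\epsilon^2+8\eta). \tag{S6}
$$

Also, with $\bar\omega^\eta=N^{-1}\sum_t\omega_t$,

$$
\mathsf T(f_v-\bar g^\eta)=\frac{h_N}{N\eta}-\bar\omega^\eta,\qquad E\|\bar\omega^\eta\|^2\le8/N . \tag{S7}
$$

Let $\eta_*$ be the smallest grid point with $\eta_*\ge\epsilon^2$. Then $\eta_*\le2\epsilon^2+1/N$. By Markov's inequality, $\eta_*$ fails the selection test with probability at most $9/\log^2N$.

Let $\Omega$ be the event that $\eta_*$ passes and that $\|\bar\omega^\eta\|\le N^{-1/2}\log N$ at every grid point. The grid has $O(\log N)$ points, so $\Pr(\Omega^c)=O(1/\log N)$. On $\Omega$, the selected step passes the test and is at most $\eta_*$. Thus (S7) gives the second claim. For the first, (S6) gives

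$$
E\{\|\tilde f_v-f_v\|_v^21_\Omega\}\le9\eta_*+2\sum_{\eta\le\eta_*}\sqrt{72\,\eta\,\eta_*}\lesssim\eta_* ,
$$

since the grid is geometric. ∎

**Proof of Theorem 2.** The sample reserved for $v$ is independent of $\hat f$ and of the later recalibrated kernels. Lemma S1 therefore applies, with $N\asymp n$. For all nodes,

$$
\|\tilde f_j-f_j\|=o_p(n^{-r_j}),
$$

and for recalibrated nodes $\|\mathsf T(f_v-\tilde f_v)\|=O_p(n^{-1/2}\log n)$.

Consider the term for $v$ in (2), with $g=\tilde f$. In both copies of $\Gamma_v$, replace each kernel with index $u<v$, $u\notin F(v)$, by $\hat f_u$. If $u\notin I(v)$, this has no effect by Lemma 2(a). Otherwise $u$ is coupled with $v$. By (S1), Cauchy–Schwarz and (6), the term changes by $o_p(n^{-r_u-r_v})=o_p(n^{-1/2})$.

Neither copy of $\Gamma_v$ involves the $v$th kernel, so we may set that kernel to $\hat f_v$. Both tuples now agree with $\bar f$ outside $F(v)$. If $F(v)=\varnothing$, the term vanishes. Otherwise Lemma 4 shows that, with probability tending to one, the two copies differ by $\langle h,\varphi\rangle$, where $\|h\|=o_p(n^{-\min_jr_j})$. The remaining term is at most

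$$
\|h\|\,\|\mathsf T(f_v-\tilde f_v)\|=o_p(n^{-1/2}).
$$

This bound does not require $h$ to be independent of $\tilde f_v$.

Hence $PD(\tilde f)-\psi(P)=o_p(n^{-1/2})$. By (S1) and independence of the validation fold, $(\mathbb P-P)\{D(\tilde f)-D(f)\}=o_p(n^{-1/2})$. Averaging over folds proves the theorem. Consistency of both variance estimators follows from (S1) and boundedness. ∎

### S2.4 Lower bounds

**Lemma S2.** Let $u<v$ be coupled, and let $g^+,g^-$ be positive bit-kernel tuples that differ only at $u,v$. Let $\bar P$ be the average of their laws. There is a random tuple $g$, each of whose kernels equals $g_j^+$ or $g_j^-$ at every point, such that

$$
\Psi(g)=\{\Psi(g^+)+\Psi(g^-)\}/2 ,
$$

and the mixture law of $n$ observations from $g$ is within total variation distance $1/n$ of $\bar P^{\,n}$.

*Proof.* Choose a continuous node $l\in\mathrm{fa}(u)\cap\mathrm{fa}(v)$. By nonatomicity, some function $U$ of $Z_l$ is uniform on $[0,1]$ under $\nu_l$, conditionally on either value of its bit. Divide $[0,1]$ into $n^3$ equal intervals. Draw an independent random sign for each interval, and let $\xi(U)$ equal that sign on the left half and its negative on the right half.

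Set $g_j=g_j^{\xi(U)}$. These are kernels on $\mathcal G$: either $l$ is a parent of the modified node, or $l=u$ and $\xi$ has mean zero given the bit. Integrating first over $U$ gives the formula for $\Psi$.

On the event that the $n$ values of $U$ lie in distinct intervals, averaging over the signs gives exactly the density of $\bar P^{\,n}$. This event has $\bar P^{\,n}$-probability at least $1-1/n$. ∎

**Proof of Theorem 3(a) and (b).** Start with binary kernels under which each non-treatment node is the product of its non-treatment parents, an empty product being 1. Then $\Psi=1$. Replacing the kernel of any node in $\mathbb V$ by a point mass at zero makes $\Psi=0$. Thus $\Psi$ has a nonzero first difference in each such kernel, and a nonzero mixed difference in each pair. By continuity, the same holds at some positive bit kernels $f^0$, in bounded directions $\delta_j$ with $\int\delta_j\,d\nu_j=0$.

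Suppose first that $u\in\mathbb V$ and $a_{ku}\ne a_{kv}$ for a common treatment parent $k$. Multiply $\delta_u$ by $1\{z_k=a_{ku}\}$ and $\delta_v$ by $1\{z_k=a_{kv}\}$. This leaves their effects on $\Psi$ unchanged and makes $\delta_u\delta_v=0$. Set

$$
g_u^\pm=f_u^0\pm\alpha_u\delta_u,\qquad g_v^\pm=f_v^0\pm\alpha_v\delta_v .
$$

If instead $u$ is a treatment parent of $v$, take $f_u^0=1$ and $s=2z_u-1$. Set

$$
g_u^\pm=1\pm\alpha_us,\qquad g_v^\pm=f_v^0\pm\alpha_v\delta_v-\alpha_u\alpha_v\,s\,\delta_v .
$$

Keep all other kernels at $f^0$. In both cases the two laws average to $P_0$, while their targets average to $\psi(P_0)+c_0\alpha_u\alpha_v$, with $c_0\ne0$.

Take $|\alpha_j|$ to be a sufficiently small multiple of $n^{-r_j}/\log n$, and use both signs of $\alpha_v$. We obtain two pairs of laws in $\mathcal N_n$, with average targets $\psi(P_0)\pm b_n$. The average of $PD$ is $P_0D$ for both pairs. This proves (a).

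If $u,v$ are coupled, Lemma S2 gives two priors on $\mathcal N_n$ with targets exactly $\psi(P_0)\pm b_n$. Both mixture laws are within $1/n$ of $P_0^n$. The events that $T_n$ lies at distance less than $b_n$ from the respective targets are disjoint. One therefore has $P_0^n$-probability at most $1/2$, which proves (b). ∎

**Proof of Theorem 3(c).** Let $u,v$ violate (6). By Lemma 2(b) and (2), there are positive bit kernels $f^0$ and bounded conditional scores $s_u,s_v$, depending only on bits, for which $E_gD(f^0)\ne\Psi(g)$ at

$$
g_u=f_u^0(1+s_u),\qquad g_v=f_v^0(1+s_v),\qquad g_j=f_j^0\quad(j\ne u,v).
$$

The difference $E_gD(f^0)-\Psi(g)$ is affine in each score and vanishes if either is zero. It thus equals $\gamma-\lambda$, where $\gamma=P_0(\Phi s_us_v)$ and $\lambda$ is the bilinear term of $\Psi(g)$. Hence $\gamma\ne\lambda$.

Write $\Phi_j=\Phi_j^{f^0}$, with $\Phi_j=0$ outside $\mathbb V$. Fix a small $\beta$. For $\theta$ near zero, choose $\alpha_u,\alpha_v$ with

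$$
\alpha_u\alpha_v=\beta\theta,\qquad |\alpha_j|=|\beta\theta|^{r_j/(r_u+r_v)} .
$$

Define $g_j^\pm=f_j^0(1+\theta\Phi_j\pm\alpha_js_j)$ for $j=u,v$, and $g_j^\pm=f_j^0(1+\theta\Phi_j)$ otherwise.

The average law $\bar P_\theta$ and average target $\bar\psi(\theta)$ are polynomial in $\theta$. At zero, the score is $\Phi+\beta s_us_v$ and the derivative of the target is $\sigma^2+\beta\lambda$. The outcome component of $\Phi$ is nonzero, so $\sigma^2>0$. The information bound in this one-parameter model is

$$
\tau^2=\frac{(\sigma^2+\beta\lambda)^2}{\sigma^2+2\beta\gamma+\beta^2P_0(s_us_v)^2}=\sigma^2+2\beta(\lambda-\gamma)+O(\beta^2).
$$

Choose $\beta$ so that $\tau^2>\sigma^2$.

Take $\theta=h/\sqrt n$ for fixed $h$. Since $r_u+r_v<1/2$ and every $r_j<1/2$, both tuples $g^\pm$ satisfy the bounds defining $\mathcal N_n$ for large $n$. By Lemma S2, there is a prior on $\mathcal N_n$ whose target is exactly $\bar\psi(\theta)$ and whose mixture law is within $1/n$ of $\bar P_\theta^{\,n}$. Thus the worst-case error probability over $\mathcal N_n$ is at least the error probability under $\bar P_\theta^{\,n}$, minus $1/n$. Fact 3 completes the proof. ∎
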